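# The critical rate of absolute regularity for U-processes and kNN conditional U-processes of strongly mixing functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for U-statistics with merely measurable kernels usually require the coefficients of absolute regularity $\beta(s)$ to decay at least like $1/s$. Bouzebda and Nezzal use such a condition for kNN conditional U-processes, partly together with a much faster rate of strong mixing. We determine how far it can be weakened. If $\alpha(s)=O(s^{-a})$ for some $a>1$ and $\beta(s)=o(s^{-1/3})$, then U-processes of every order, indexed by countable bounded classes of VC-type, satisfy the uniform central limit theorem. This is sharp. We construct a sequence that is $\rho$-mixing at any prescribed rate, has $\beta(s)=O(s^{-1/3})$, and carries a bounded nondegenerate U-statistic whose limit is the sum of a Gaussian and a $2/3$-stable variable. For kNN conditional U-processes with uniform weights at a fixed point, we assume $a>2$, a polynomial lower bound on $k$, and small-ball and continuity conditions. If $\beta(s)=O(s^{-b})$ with $0<b<1$, the Gaussian limit is then guaranteed when $k=o(n^{4b/(1+b)})$, and it can fail from that order on. For a single unconditional kernel of order two with $q>2$ moments, under Ibragimov's condition on $\alpha$, the critical exponent is $q/(3q-2)$.

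**Keywords:** conditional U-statistic; U-process; nearest neighbors; functional data; strong mixing; absolute regularity; stable law; VC-classes

**Mathematics Subject Classification:** 60F05, 60F17, 60G10, 62G08, 62G20

## 1. Introduction and motivations

Since [13], the asymptotic normality of a U-statistic has been proved by comparing it with its linear projection. The same comparison applies to the conditional U-statistics of [19], which average a kernel $\varphi(Y_{i_1},\dots,Y_{i_m})$ over observations whose covariates lie near given points $t_1,\dots,t_m$. For dependent data two things must be shown: the projection is asymptotically Gaussian, and the remainder is negligible.

Both are traditionally obtained from a single rate of absolute regularity. For kernels with $q>2$ moments, [20] assumes $\beta(s)=O(s^{-b})$ with $b>q/(q-2)$; see [3] for refinements and [11] for recent functional versions. For U-processes over bounded VC-subgraph classes, [4] requires $b>1$, and [15] treats empirical processes when $\sum\beta(s)<\infty$. Under strong mixing alone, [8] needs a continuity property of the kernel, while the empirical process results of [2, 18] use bracketing conditions linked to the mixing rate.

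The kNN conditional U-processes of functional data are studied in [5], whose Theorem 4.7 again assumes $b>1$. In Section 3.3 of that paper, following [12], two rates appear side by side. Assumption (A1) is $\beta(s)=O(s^{-\delta})$ with $\delta\ge1$, and (A2) includes a geometric rate for $\alpha(s)$. This raises the question answered here: once strong mixing controls the linear part, how much absolute regularity does the remainder need? To our knowledge, no sharp answer was available, even for one bounded kernel of order two.

### 1.1. Paper contribution

Suppose that $\beta(s)=O(s^{-b})$ with $0<b<1$, and put
$$\pi_n=n^{-2b/(1+b)}.$$
Under the conditions of Section 2, which include boundedness and a polynomial rate for $\alpha$, the remainder is $o_{\mathbb P}(k^{-1/2})+O_{\mathbb P}(\pi_n)$, uniformly over the class (Theorem 3.1). Ordinary U-processes correspond to $k=n$, where the two terms balance at $b=1/3$ (Theorem 3.2).

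We then construct an arbitrarily fast $\rho$-mixing sequence for which the remainder divided by $\pi_n$ has a positive stable limit (Theorem 4.1). Thus no rate of strong mixing improves these results. In particular, slow absolute regularity imposes an *upper* bound on the number of neighbors, even when there is no smoothing bias. Theorems 3.3 and 4.3 give the sharp exponent for a single unbounded kernel of order two in the unconditional case.

### 1.2. Paper organization

Section 2 gives the framework. Sections 3 and 4 state the limit theorems and the lower bounds. Section 5 lists applications and Section 6 concludes. The main proofs are in Section 7. Appendix A proves a maximal inequality, and Appendix B states the known results that we use.

## 2. The functional framework

### 2.1. Generality on the model

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary, with marginal law $P$ on a product $E=\mathcal X\times\mathcal Y$ of standard Borel spaces. Let $d$ be a measurable semi-metric on $\mathcal X$.

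We write $\alpha(s)$, $\beta(s)$ and $\rho(s)$ for the strong mixing coefficient, the coefficient of absolute regularity and the maximal correlation between $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge s}$. Thus $\beta(s)$ is the total variation distance between their joint law and the product of their laws, and $\alpha\le\min(\beta,\rho)$.

Fix $\mathbf t=(t_1,\dots,t_m)\in\mathcal X^m$. Let $H_j$ be the $k$-th smallest of $d(X_1,t_j),\dots,d(X_n,t_j)$, and let $\mathcal N_j=\{i\le n:d(X_i,t_j)\le H_j\}$. The estimator of [5] with $K=\mathbb 1_{[0,1]}$ is
$$\widehat r_n(\varphi)=\text{the average of }\varphi(Y_{i_1},\dots,Y_{i_m})\text{ over distinct }i_1\in\mathcal N_1,\dots,i_m\in\mathcal N_m .$$
Set
$$\phi_j(h)=\mathbb P(d(X_0,t_j)\le h),\qquad V_j(x)=\phi_j(d(x,t_j)),\qquad \xi_j=\phi_j(H_j),$$
and let $Q_{j,u}$ be the law of $Y_0$ given $V_j(X_0)\le u$. We call this the *kNN case*.

We treat at the same time the *unconditional case*. There $k=n$, $\mathcal N_j=\{1,\dots,n\}$, $V_j=0$, $\xi_j=1$, and $Q_{j,u}=Q_j$ is the law of $Y_0$. Then $\widehat r_n(\varphi)$ is the ordinary U-statistic $U_n(\varphi)$.

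For $D\subset\{1,\dots,m\}$ and $\mathbf u=(u_1,\dots,u_m)$, the Hoeffding projections are
$$\varphi_{D,\mathbf u}=\prod_{j\in D}(\delta_{y_j}-Q_{j,u_j})\prod_{j\notin D}Q_{j,u_j}\ \varphi ,$$
so that $\varphi=\sum_D\varphi_{D,\mathbf u}$. We define the centering, the linear part and the remainder by
$$\bar r_n(\varphi)=\varphi_{\emptyset,\boldsymbol\xi},\qquad \mathbb L_n(\varphi)=\sum_{j=1}^m\frac1{|\mathcal N_j|}\sum_{i\in\mathcal N_j}\varphi_{\{j\},\boldsymbol\xi}(Y_i),\qquad R_n=\widehat r_n-\bar r_n-\mathbb L_n .$$

**Definition 2.1.** A class of functions is *of type* $(A,v)$ if, for every probability measure $Q$ and every $0<\varepsilon\le1$, it contains an $\varepsilon$-net in $L_2(Q)$ with at most $(A/\varepsilon)^v$ elements.

For uniformly bounded classes, this property is preserved, with controlled constants, by taking subclasses, sums, products and absolute values. By Jensen's inequality, it is also preserved when some variables are integrated against a fixed measure of mass at most one.

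### 2.2. Conditions and comments

**(B.1) On the class of functions.** $\mathscr F$ is a countable class of measurable functions $\mathcal Y^m\to[-1,1]$, of type $(A,v)$.

**(B.2) On the dependence.** $\alpha(s)\le cs^{-a}$ for some $a>1$, and $\beta(s)\to0$.

**(B.3) On the neighborhoods (kNN case only).**

- **(B.3.1)** Each $\phi_j$ is continuous on $\mathbb R$ and positive on $(0,\infty)$.
- **(B.3.2)** $\mathbb P(V_j(X_0)\le u,\ V_l(X_s)\le u)\le cu^2$ for all $j,l$, all $s\ge1$ and all $u>0$.
- **(B.3.3)** $a>2$, $k/n\to0$, and $k\ge n^{2/(1+a)+\varepsilon_0}$ for some $\varepsilon_0>0$ and all large $n$.

**(B.4) On the conditional laws (kNN case only).** As $u\downarrow0$, $Q_{j,u}$ converges in total variation to a law $Q_j$.

**Comments.** Condition (B.3.2) is a two-point version of (C.1.2) in [5]. For bounded functions, $m=1$ and polynomial rates, (B.3.3) corresponds to (C.5) in [5] with $\alpha$ in place of $\beta$, up to the factor $n^{\varepsilon_0}$. We do not use the conditional mixing requirement in (A2).

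The centering $\bar r_n(\varphi)$ is an average of the regression function $r^{(m)}(\varphi,\cdot)$, defined from independent copies of $Z_0$, over the balls of radii $H_j$. In Theorem 3.2 it may therefore be replaced by $r^{(m)}(\varphi,\mathbf t)$ if these functions are uniformly $\gamma$-Hölder and $\sqrt k\max_jH_j^\gamma\to0$ in probability.

## 3. Uniform central limit theorems

### 3.1. Bounded classes of functions

**Theorem 3.1.** *Assume (B.1)–(B.3) and $\beta(s)=O(s^{-b})$ for some $0<b<1$. There is a constant $C$ such that, for all $\varepsilon,M>0$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{\varphi\in\mathscr F}|R_n(\varphi)|>\varepsilon k^{-1/2}+M\pi_n\Big)\le CM^{-(1+b)/2}.$$

Let $\varphi_j$ be the projection $\varphi_{\{j\},\mathbf u}$ computed with $Q_1,\dots,Q_m$. In the kNN case put
$$\Sigma(\varphi,\psi)=\sum_{j,l:\ d(t_j,t_l)=0}Q_j(\varphi_j\psi_l).$$
In the unconditional case put $\Sigma(\varphi,\psi)=\sum_{j,l}\sum_{s\in\mathbb Z}\operatorname{Cov}(\varphi_j(Y_0),\psi_l(Y_s))$.

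**Theorem 3.2.** *Assume (B.1)–(B.4) and one of the following:*

*(i) $\beta(s)=o(s^{-1/3})$;*

*(ii) $\beta(s)=O(s^{-b})$ for some $0<b<1$, and $k=o(n^{4b/(1+b)})$.*

*Then $\sqrt k(\widehat r_n-\bar r_n)$ converges in law in $\ell_\infty(\mathscr F)$ to a centered Gaussian process with covariance $\Sigma$. Its paths are bounded and uniformly continuous for the norm of $L_2(Q_1\otimes\dots\otimes Q_m)$.*

Since $\alpha\le\beta$, the unconditional case contains the bounded U-process theorem of [4] for countable classes. The normalization is $\sqrt k$ for every $m$. In the kNN case with $m\ge2$, it is of larger order than the factor $\sqrt{n^{1-m}k^m}$ in [5, Theorem 4.5].

### 3.2. Unbounded kernels

Let $2<q\le\infty$ and $b_q=q/(3q-2)$, with $b_\infty=1/3$. In the unconditional case with $m=2$, consider a symmetric kernel satisfying the moment condition of [20]:
$$\|\varphi\|_{L_q(Q_1\otimes Q_1)}+\sup_{s\ge1}\|\varphi(Y_0,Y_s)\|_q<\infty. \tag{3.1}$$

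**Theorem 3.3.** *Assume (3.1), $\sum_s\alpha(s)^{1-2/q}<\infty$ and $\beta(s)=o(s^{-b_q})$. Then*
$$\sqrt n\,\big(U_n(\varphi)-(Q_1\otimes Q_1)\varphi\big)\xrightarrow{d}\mathcal N(0,\Sigma(\varphi,\varphi)).$$

The exponent $b_q$ is always below $1/2$, whereas the exponent $q/(q-2)$ of [20] diverges as $q\downarrow2$.

## 4. Lower bounds

For $0<b<1$, let $\mathcal S_b$ be the positive stable variable of index $(1+b)/2$ with
$$\mathbb Ee^{-\lambda\mathcal S_b}=\exp\big\{-\Gamma\big(\tfrac{1-b}2\big)\lambda^{(1+b)/2}\big\}.$$

**Theorem 4.1.** *Let $m\ge2$, let $0<b<1$, and let $(\rho_s)_{s\ge1}$ be any positive sequence. There exist a strictly stationary sequence $(X_i,Y_i)$ and a symmetric measurable kernel $\varphi$ with $|\varphi|\le1$ such that:*

*(a) $\rho(s)\le\rho_s$ for all $s\ge1$, and $\beta(s)=O(s^{-b})$.*

*(b) The $X_i$ are i.i.d., with any prescribed law satisfying (B.3.1), and are independent of $(Y_i)$. Moreover, $\bar r_n(\varphi)=0$.*

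*(c) In the unconditional case, and in the kNN case whenever $k/n\to0$ and $k/n^{b/(1+b)}\to\infty$,*
$$\big(\sqrt k\,\mathbb L_n(\varphi),\ R_n(\varphi)/\pi_n\big)\xrightarrow{d}(\sigma N,\ \mathcal S_b),$$
*where $\sigma>0$ and $N$ is standard normal and independent of $\mathcal S_b$.*

With $\rho_s=e^{-s}$ and $\mathscr F=\{\varphi\}$, conditions (B.1)–(B.4) hold for all $k$ in (c). Since $\mathbb P(\mathcal S_b>M)\sim M^{-(1+b)/2}$, both the rate and the tail exponent in Theorem 3.1 are attained. The next statement follows immediately.

**Corollary 4.2.** *In the setting of Theorem 4.1(c), if $k/n^{4b/(1+b)}\to\lambda^2$ with $0<\lambda<\infty$, then*
$$\sqrt k\,\widehat r_n(\varphi)\xrightarrow{d}\sigma N+\lambda\mathcal S_b .$$
*If this ratio tends to infinity, then $\widehat r_n(\varphi)/\pi_n\xrightarrow{d}\mathcal S_b$. In particular, for $b=1/3$,*
$$\sqrt n\,U_n(\varphi)\xrightarrow{d}\sigma N+\mathcal S_{1/3}.$$
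*Hence $o$ cannot be replaced by $O$ in either condition of Theorem 3.2.*

**Theorem 4.3.** *Let $2<q\le\infty$. For the sequence constructed in Theorem 4.1 with $b=b_q$, there is a symmetric kernel that satisfies (3.1) and $\Sigma(\varphi,\varphi)>0$, but for which $\sqrt n(U_n(\varphi)-(Q_1\otimes Q_1)\varphi)$ has no Gaussian limit.*

The kernels in these examples are discontinuous. Below the critical exponent, continuity does not help.

**Corollary 4.4.** *Let $0<b<1/3$, and let $(\rho_s)$ be any positive sequence. There exist a strictly stationary sequence of uniform variables on $[0,1]$ satisfying Theorem 4.1(a), and a continuous symmetric kernel $h$ on $[0,1]^2$, such that $\sqrt n(U_n(h)-\iint h)$ is not tight.*

## 5. Some potential applications

### 5.1. Set indexed conditional U-statistics and Kendall's coefficient

Condition (B.1) holds for the kernels $\prod_j\mathbb 1_{C_j}(y_j)$, with the $C_j$ in a countable VC-class. It also holds for the projected Kendall kernels of [5, Section 5.2] over any countable set of directions. Under (B.2)–(B.4), the corresponding processes are therefore asymptotically Gaussian as soon as $\beta(s)=o(s^{-1/3})$.

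### 5.2. Discrimination problems

In [5, Section 5.3], the kernels are indicators of an arbitrary finite measurable partition of $\mathcal Y^m$. Theorem 3.2, under its stated conditions, gives the joint asymptotic normality of the estimated posterior probabilities with no regularity of the partition. The restriction on $\beta$ is needed here too, since the stable limit in Theorem 4.1 is produced by an indicator kernel.

## 6. Concluding remarks

The exponent $1/3$ has a simple interpretation. In a sample of size $n$, the longest pair of nearby blocks that fails to decouple has length about $n^{1/(1+b)}$. Strong mixing keeps the linear statistics of these blocks well behaved. Only the pairs joining the two blocks can go wrong, and they form a fraction of order $\pi_n$ of all pairs.

Our kNN results concern a fixed $\mathbf t$, uniform weights and polynomially many neighbors. We have not treated almost complete rates, uniformity in $\mathbf t$ and $k$, or unbounded classes of functions.

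## 7. Mathematical developments

### 7.1. Proofs of the weak convergence results

#### Preliminaries of the proofs

Assume (B.2) and (B.3). Put $\theta=1/(1+a)<1/2$. Fix $\eta>0$ such that $k\ge n^{2\theta+6\eta}$ for large $n$, and set $\tau=n^{\theta+\eta}$. Let
$$B=\{(x,y):\min_jV_j(x)\le2k/n\},\qquad p=P(B),\qquad P_B=P(\cdot\mid B),\qquad \nu=np .$$
Then $\nu\asymp k$ and $\tau\log n=o(\sqrt\nu)$. In the unconditional case, $B=E$. Write
$$S_I(g)=\sum_{i\in I}(g(Z_i)-Pg),\qquad \sigma^2(g)=\sum_{s\in\mathbb Z}|\operatorname{Cov}(g(Z_0),g(Z_s))| .$$
Intervals are intervals of integers, and $\|\cdot\|$ denotes the supremum over the class in use. Constants depend on that class only through its type.

Let $g$ vanish outside $B$, with $|g|\le2$ and $\|g\|_{L_2(P_B)}\le\delta\le3$. Its covariance at lag $s\ge1$ is at most $C\min(p\delta^2,p^2,s^{-a})$ in absolute value. The nonzero lags therefore contribute at most $C\min(p\delta^2,p^2)^{1-1/a}$ to $\sigma^2(g)$. It follows that
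$$\sigma^2(g)\le Cp\,\delta^{2\kappa}. \tag{7.1}$$
Here $\kappa=1-1/a$ in the unconditional case. In the kNN case $\kappa=1-2/a$, as one sees by bounding the minimum by $(p\delta^2)^{\lambda}(p^2)^{1-\lambda}$ with $\lambda=(a-2)/(a-1)$.

The following lemma needs no rate for $\beta$. It is proved in Appendix A.

**Lemma 7.1.** *Let $\mathscr G$ be a countable class of type $(A,v)$. Suppose that its members vanish outside $B$ and satisfy $|g|\le1$ and $\|g\|_{L_2(P_B)}\le\delta\le1$. For every interval $I$ with $|I|\le\ell\le n$,*
$$\mathbb E\|S_I\|\le C\big(\sqrt{\ell p}\,\delta^{\kappa/2}+\tau\big).$$

For an interval $K\subset[1,n]$ and a function $h$ on $E^r$, let
$$W_K(h)=\sum_{i_1<\dots<i_r\text{ in }K}h(Z_{i_1},\dots,Z_{i_r}).$$
Sums over $\ell$ will run over the powers of two not exceeding $n$. Define
$$\Gamma_n(x)=\sum_\ell\frac n\ell\,\beta(\ell)\min\Big(1,\frac{\ell^2}{n^2x}\Big).$$

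**Lemma 7.2.** *Let $r\ge2$. Let $\mathscr H_n$ be countable classes of a fixed type, whose members are bounded by one, vanish outside $B^r$, and are $P$-centered in each variable. If $\liminf x_n\sqrt\nu>0$, then*
$$\mathbb P\big(\|W_{[1,n]}\|>x_n\nu^r\big)\le C\,\Gamma_n(x_n)+o(1).$$

*Proof.* **Step 1: counts.** A dyadic interval of length $\ell$ is a set $(s\ell,(s+1)\ell]\cap[1,n]$, where $\ell$ is a power of two. Let $\ell_0$ be the power of two in $[\tau/p,2\tau/p)$, and put $N(I)=\sum_{i\in I}\mathbb 1_B(Z_i)$.

Let $\Omega_n$ be the event that $N(I)\le2\ell_0p$ for all dyadic intervals of length $\ell_0$. By (7.1) and Fact B.1 with a large exponent $\varrho$,
$$\mathbb P(\Omega_n^c)\le C\big(n\tau^{-\varrho/2}+n\tau^{-1-a}\big)\to0 .$$
On $\Omega_n$ we have $N([1,n])\le4\nu$, and $N(I)\le2\ell p$ for all dyadic intervals of length $\ell\ge\ell_0$.

**Step 2: a Whitney decomposition.** Call a pair $i<j$ *near* if $i$ and $j$ lie in equal or adjacent dyadic intervals of length $\ell_0$. On $\Omega_n$, the tuples for which $(i_1,i_2)$ is near contribute at most
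$$C(n/\ell_0)(\ell_0p)^2\nu^{r-2}\le C\tau\nu^{r-1}$$
to $\|W_K\|$.

For any other pair, take the largest $\ell$ for which the dyadic intervals $I\ni i$ and $I'\ni j$ of length $\ell$ are neither equal nor adjacent. The resulting squares $\square=I\times I'$ partition these pairs, and $\ell_0\le\ell\le n$. The interval $I'$ is the second or third after $I$. Hence there are at most $4n/\ell$ squares of side $\ell$, and $\min I'-\max I>\ell$. From now on we intersect $I$ and $I'$ with $K$.

**Step 3: one square.** Let $\mathcal T$ be the set of tuples $\mathbf j=(i_2<\dots<i_r)$ in $K$ with $i_2\in I'$ and with all their observations in $B$. Put
$$D_\ell=2\ell p(4\nu)^{r-2},\qquad g_h=\frac1{D_\ell}\sum_{\mathbf j\in\mathcal T}h(\cdot,Z_{\mathbf j}).$$
Since $Pg_h=0$, the square contributes $D_\ell S_I(g_h)$ to $W_K(h)$. Define
$$F_\square=D_\ell\sup_h|S_I(g_h)|\ \mathbb 1\{N(I)\le2\ell p,\ |\mathcal T|\le D_\ell\},\qquad \Delta_\square=\sup_h\|g_h\|_{L_2(P_B)}\mathbb 1\{|\mathcal T|\le D_\ell\}.$$
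Both indicators equal one on $\Omega_n$. We always have $F_\square\le C(\ell/n)^2\nu^r$ and $\Delta_\square\le1$.

Let $\mathbb E^*$ denote expectation when $(Z_i)_{i\in I}$ and $(Z_i)_{i\ge\min I'}$ are made independent. Condition on the second family. If $|\mathcal T|\le D_\ell$, then Lemma 7.1 applies to $\{g_h\}$, so
$$\mathbb E^*F_\square\le CD_\ell\big(\sqrt{\ell p}\ \mathbb E\Delta_\square^{\kappa/2}+\tau\big).$$
By the definition of $\beta$, for every $x>0$,
$$\mathbb E\min\Big(1,\frac{F_\square}{x\nu^r}\Big)\le\frac{\mathbb E^*F_\square}{x\nu^r}+C\beta(\ell)\min\Big(1,\frac{\ell^2}{n^2x}\Big).$$
The function $\min(1,\cdot)$ is subadditive. Summing over the squares gives
$$\mathbb E\min\Big(1,\frac{\|W_K\|}{x\nu^r}\Big)\le\mathbb P(\Omega_n^c)+C\Gamma_n(x)+\frac C{x\sqrt\nu}\Big(\frac{\tau\log n}{\sqrt\nu}+\sum_{\ell\ge\ell_0}\sqrt{\frac\ell n}\ \max_{\square\text{ of side }\ell}\mathbb E\Delta_\square^{\kappa/2}\Big). \tag{7.2}$$

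**Step 4: the large squares.** Since $\beta(s)\to0$, we have $\Gamma_n(1)\to0$. Taking $x=1$ and using $\Delta_\square\le1$ in (7.2), we obtain
$$\mathbb E\min(1,\nu^{-r}\|W_K\|)\to0, \tag{7.3}$$
uniformly in $K$ and over all admissible classes of a given type. By Lemma 7.1, this also holds for $r=1$.

Now take $K=[1,n]$, fix $\varepsilon>0$, and consider a square with $\ell\ge\varepsilon n$. Then $D_\ell\ge\varepsilon\nu^{r-1}$, and for each fixed $z$,
$$D_\ell\,g_h(z)=W_{[\min I',n]}(h(z,\cdot))-W_{(\max I',n]}(h(z,\cdot)).$$
Applying (7.3) at order $r-1$, we find
$$\mathbb E\Delta_\square^2\le\int\mathbb E\min\big(1,\sup_h|g_h(z)|\big)\,P_B(dz)\to0,$$
uniformly over these squares. The last sum in (7.2) is thus at most $C\sqrt\varepsilon+o(1)$ for every $\varepsilon$, and so tends to zero. Markov's inequality with $x=x_n$ completes the proof. ∎

#### Proof of Theorem 3.1

Consider the kNN case. By (B.3.1), $V_j(X_0)$ is uniform on $[0,1]$, and almost surely $\mathcal N_j=\{i\le n:V_j(X_i)\le\xi_j\}$. The number of $i\le n$ with $V_j(X_i)\le(1\pm\varepsilon)k/n$ has mean $(1\pm\varepsilon)k$ and, by (7.1), variance $O(k)$. Therefore
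$$n\xi_j/k\to1\quad\text{and}\quad|\mathcal N_j|/k\to1\quad\text{in probability}. \tag{7.4}$$
In particular $H_j\to0$ in probability. With probability tending to one, $\mathcal N_j$ and $\mathcal N_l$ are then equal if $d(t_j,t_l)=0$ and disjoint otherwise.

On this event, and always in the unconditional case, all tuples of distinct indices in $\prod_{j\in D}\mathcal N_j$ have the same number of completions to an admissible $m$-tuple. Hence $R_n(\varphi)$ is the sum, over $|D|\ge2$, of the averages of $\varphi_{D,\boldsymbol\xi}$ over such tuples.

Let $r=|D|$. The denominator of the average is at least $(k-m)^r$. Its numerator is a sum of $r!$ terms $W_{[1,n]}(h)$, where, up to a permutation of the variables,
$$h=\varphi_{D,\mathbf u}\big((y_j)_{j\in D}\big)\prod_{j\in D}\mathbb 1\{V_j(x_j)\le u_j\} \tag{7.5}$$
with $\mathbf u=\boldsymbol\xi$.

Let $\varphi$ range over $\mathscr F$, and let $\mathbf u$ range over $[k/2n,2k/n]^m$ in the kNN case. The functions (7.5) are bounded by $2^r$, vanish outside $B^r$, and are centered in each variable. They form a class of a fixed type. Indeed, the indicators are nested, and $u\mapsto Q_{j,u}$ is $(2n/k)$-Lipschitz in total variation on this range. By right-continuity in $\mathbf u$, suprema may be taken over a countable subclass. Lemma 7.2 now gives
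$$\mathbb P(\|R_n\|>x_n)\le C\Gamma_n(x_n)+o(1)\qquad\text{whenever }\liminf x_n\sqrt k>0. \tag{7.6}$$

If $\beta(\ell)\le C\ell^{-b}$, splitting the sum at $\ell=n\sqrt x$ yields
$$\Gamma_n(x)\le Cn(n\sqrt x)^{-1-b}=C(x/\pi_n)^{-(1+b)/2}. \tag{7.7}$$
It remains to take $x_n=\varepsilon k^{-1/2}+M\pi_n$. ∎

#### Proof of Theorem 3.2

**The remainder.** Under (ii), $\sqrt k\,\pi_n\to0$, so $\Gamma_n(\varepsilon k^{-1/2})\to0$ by (7.7). Under (i), the same computation with $b=1/3$ and $k\le n$ gives, for each fixed $s_0$,
$$\Gamma_n(\varepsilon k^{-1/2})\le\frac{2s_0}{\varepsilon\sqrt n}+C\varepsilon^{-2/3}\sup_{s>s_0}s^{1/3}\beta(s).$$
So it again tends to zero. In both cases (7.6) shows that $\sqrt k\|R_n\|\to0$ in probability.

**Removal of the random radii.** Let $\mathbf u_n=(k/n,\dots,k/n)$ and
$$g_\varphi(x,y)=\sum_j\varphi_{\{j\},\mathbf u_n}(y)\,\mathbb 1\{V_j(x)\le k/n\}.$$
In the kNN case, suppose that $|nu_l/k-1|\le\varepsilon$ for all $l$. The functions (7.5) with $D=\{j\}$, taken at $\mathbf u$ and at $\mathbf u_n$, then differ by at most $C\sqrt\varepsilon$ in $L_2(P_B)$. Lemma 7.1 and (7.4) give
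$$\sup_\varphi\big|\sqrt k\,\mathbb L_n(\varphi)-k^{-1/2}S_{[1,n]}(g_\varphi)\big|\to0\quad\text{in probability}.$$
In the unconditional case this difference is zero.

**Equicontinuity.** By (B.4), uniformly in $\varphi$ and $\psi$,
$$\|g_\varphi-g_\psi\|_{L_2(P_B)}\le C\|\varphi-\psi\|_{L_2(\otimes_jQ_j)}+o(1).$$
Lemma 7.1 thus gives asymptotic equicontinuity for the latter norm, in which $\mathscr F$ is totally bounded.

**Finite-dimensional convergence.** Let $g$ be a fixed linear combination of the $g_\varphi$. Divide $[1,n]$ into alternating blocks of lengths $\ell_1=\lceil n^{\theta+2\eta}\rceil$ and $\lceil\tau\rceil$. The short blocks and the final incomplete block contain $o(n)$ indices, so their sum has variance $o(k)$ by (7.1).

By Fact B.2, making the long blocks independent changes the characteristic function by $O(n\tau^{-1-a})=o(1)$. Each long block sum is bounded by $C\ell_1=o(\sqrt k)$, so Lindeberg's condition holds. Finally,
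$$\frac n{k\ell_1}\operatorname{Cov}\big(S_{[1,\ell_1]}(g_\varphi),S_{[1,\ell_1]}(g_\psi)\big)\to\Sigma(\varphi,\psi).$$
In the unconditional case this follows from the summability of the covariances. In the kNN case, lag zero gives $\Sigma$ by (B.4), and the other lags contribute $O(p^{1-2/a})=o(1)$. ∎

#### Proof of Theorem 3.3

The linear part is covered by Fact B.3. The projection $h=\varphi_{\{1,2\}}$ also satisfies (3.1), and we must show that $n^{-3/2}W_{[1,n]}(h)\to0$ in probability.

Use the squares of Lemma 7.2 with $\ell_0=1$. The near pairs $(i,i+1)$ contribute $O(n)$ in $L_1$. Let $W_\square$ be the sum over a square of side $\ell$. Under $\mathbb E^*$, condition on either block and apply Fact B.2 in the other. With $\alpha(0)=1$, Hölder's inequality then gives
$$|\mathbb E^*h(Y_i,Y_j)h(Y_{i'},Y_{j'})|\le C\alpha\big(|i-i'|\vee|j-j'|\big)^{1-2/q}.$$
Consequently
$$\mathbb E^*W_\square^2\le C\ell^2\sum_{s=0}^{\ell}(s+1)\alpha(s)^{1-2/q}=:\ell^3\omega(\ell)^2,$$
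and $\omega(\ell)\to0$ by Kronecker's lemma.

Couple $W_\square$ with its decoupled version so that they differ with probability at most $\beta(\ell)$. Since $\|W_\square\|_q\le C\ell^2$, Hölder's inequality and summation over the squares give
$$\mathbb E\min\Big(1,\frac{|W_{[1,n]}(h)|}{n^{3/2}}\Big)\le\frac C{\sqrt n}+C\sum_\ell\sqrt{\frac\ell n}\,\omega(\ell)+C\sum_\ell\min\Big(\frac n\ell\beta(\ell),\ \frac{\ell\,\beta(\ell)^{1-1/q}}{\sqrt n}\Big).$$
The first sum tends to zero. Split the second at $\ell=n^{1/(1+b_q)}$, using the first entry of the minimum above this value and the second below it. Since $1-b_q(1-1/q)=(1+b_q)/2$ and $\beta(\ell)=o(\ell^{-b_q})$, both parts tend to zero. ∎

### 7.2. Proofs of the lower bounds

Repeating a weak dependence in many coordinates is a classical way to separate strong mixing from absolute regularity; see [6]. The sensitivity of U-statistics to singular pair laws appears in [1]. Here these devices are used to hide a random graph in the data. The graph is chosen so that its restrictions to the past and to the future are independent.

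#### Proof of Theorem 4.1

**The graph.** Let $(L_u)_{u\in\mathbb Z}$ be i.i.d. positive integers with $\mathbb P(L_u\ge x)=x^{-1-b}$ for $x=1,2,\dots$. Define a graph $G$ on $\mathbb Z$ by joining, for each $u$, every point of $(u-L_u,u]$ to every point of $(u,u+L_u]$.

An edge $\{i,j\}$ with $i<j$ can only come from some $u\in[i,j)$. Hence, for $s\ge1$, the restrictions $G_-$ and $G_+$ of $G$ to $(-\infty,0]$ and $[s,\infty)$ are independent. If $u$ creates an edge between these two half-lines, then $L_u\ge\max(u,s-u)$. Therefore
$$\mathbb P\big(\text{an edge joins }(-\infty,0]\text{ to }[s,\infty)\big)\le2\sum_{x\ge s/2}x^{-1-b}\le Cs^{-b}. \tag{7.8}$$

**The observations.** Put $\epsilon_s=2^{-s-2}\min(1,\rho_1,\dots,\rho_s)$. Let $\mathbf A$ be the matrix with entry $\epsilon_{|i-j|}$ if $\{i,j\}\in G$, and zero otherwise. Its operator norm on $\ell_2(\mathbb Z)$ is at most $2\sum_s\epsilon_s\le1/2$.

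Given $G$, let $(Y_{i,l})_{i\in\mathbb Z}$, for $l=1,2,\dots$, be independent centered Gaussian sequences with covariance $\mathbf I+\mathbf A$. Let $(Y_{i,0})$ be i.i.d. standard normal, and let $(X_i)$ be i.i.d. with the prescribed law. These last two sequences are independent of each other and of everything else.

Set $Y_i=(Y_{i,l})_{l\ge0}$. The sequence $(X_i,Y_i)$ is strictly stationary, and each $Y_i$ has i.i.d. standard normal coordinates.

**Mixing.** Given $G$, the law of $(Z_i)_{i\le0}$ depends only on $G_-$, and that of $(Z_i)_{i\ge s}$ only on $G_+$. Since $G_-$ and $G_+$ are independent, the average of the products of these conditional laws is the product of the unconditional laws. Outside the event in (7.8), the two families are conditionally independent. Thus $\beta(s)\le Cs^{-b}$.

For vectors $\mathbf x$ and $\mathbf x'$ supported on the two half-lines, summing along diagonals gives
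$$|\mathbf x^\top\mathbf A\mathbf x'|\le\|\mathbf x\|_2\|\mathbf x'\|_2\sum_{r\ge s}\epsilon_r .$$
Also $\mathbf I+\mathbf A\ge\mathbf I/2$. By the Cauchy–Schwarz inequality in the coordinate $l$ and Fact B.5, the maximal correlation given $G$ is at most $2\sum_{r\ge s}\epsilon_r\le\rho_s$. Adjoining the i.i.d. variables does not increase it, as one sees by conditioning on them.

Let $F$ and $F'$ be square integrable functions of the past and the future. Then $\mathbb E(F\mid G)$ and $\mathbb E(F'\mid G)$ are independent, so
$$|\operatorname{Cov}(F,F')|=|\mathbb E\operatorname{Cov}(F,F'\mid G)|\le\rho_s\sqrt{\operatorname{Var}F\,\operatorname{Var}F'} .$$
This proves (a).

**The kernel.** Let
$$\chi(y,y')=\limsup_{M\to\infty}\frac1M\sum_{l=1}^My_ly'_l,\qquad e(y,y')=\mathbb 1\{\chi(y,y')>0\}.$$
By the strong law of large numbers, $\chi(Y_i,Y_j)=\epsilon_{|i-j|}\mathbb 1\{\{i,j\}\in G\}$ almost surely for $i\ne j$. Under the product of the marginals, $\chi=0$ almost everywhere. Define
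$$\varphi(y_1,\dots,y_m)=\frac1{2m}\sum_j\operatorname{sign}(y_{j,0})+\frac1{m(m-1)}\sum_{j<l}e(y_j,y_l).$$
Then $|\varphi|\le1$ and $\bar r_n(\varphi)=0$, which proves (b).

The sets $\mathcal N_j$ have exactly $k$ elements. With probability tending to one, they are equal or disjoint as in the proof of Theorem 3.1. The linear part is
$$\mathbb L_n(\varphi)=\frac1{2mk}\sum_j\sum_{i\in\mathcal N_j}\operatorname{sign}(Y_{i,0}).$$
It is independent of $(L_u)$. Given $(X_i)$, it is a weighted sum of i.i.d. signs. Thus $\sqrt k\,\mathbb L_n(\varphi)\to\sigma N$ in law, where $\sigma^2=(2m)^{-2}\#\{(j,l):d(t_j,t_l)=0\}$ in the kNN case and $\sigma^2=1/4$ in the unconditional case.

On the same event,
$$R_n(\varphi)=\frac{1+O(1/k)}{m(m-1)k^2}\sum_{j<l}E_{jl},$$
where $E_{jl}$ is the number of pairs $(i,i')\in\mathcal N_j\times\mathcal N_l$ joined in $G$.

**Counting the edges.** Put $\ell_n=n^{1/(1+b)}$, so that $\pi_n=(\ell_n/n)^2$. Only the indices $u\in[1,n)$ matter. Fix $\varepsilon>0$, and call $u$ *large* if $L_u>\varepsilon\ell_n$. For the other indices,
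$$\mathbb E\sum_{u=1}^{n-1}L_u^2\mathbb 1\{L_u\le\varepsilon\ell_n\}\le Cn(\varepsilon\ell_n)^{1-b}=C\varepsilon^{1-b}\ell_n^2. \tag{7.9}$$
The neighbor sets are independent of $(L_u)$. By exchangeability, $\mathbb P(i\in\mathcal N_j,\ i'\in\mathcal N_l)\le k^2/(n(n-1))$ for $i\ne i'$. So the indices that are not large contribute at most $C\varepsilon^{1-b}k^2\pi_n$ to $\mathbb EE_{jl}$.

The number of large indices is $O_{\mathbb P}(1)$. Their values $L_u$ are $O_{\mathbb P}(\ell_n)=o_{\mathbb P}(n)$, and their positions are uniformly distributed. With probability tending to one, their intervals $(u-L_u,u+L_u]$ are therefore disjoint and contained in $[1,n]$.

Given $(L_u)$, the number of points of $\mathcal N_j$ in either half of such an interval is hypergeometric with mean $L_uk/n\ge\varepsilon\ell_nk/n\to\infty$. By Chebyshev's inequality, it equals $(1+o_{\mathbb P}(1))L_uk/n$. The large indices thus contribute
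$$(2+o_{\mathbb P}(1))\,(k/n)^2\sum_{u\text{ large}}L_u^2$$
to $E_{jl}$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, and using (7.9) again, we obtain
$$\frac{R_n(\varphi)}{\pi_n}-\frac1{\ell_n^2}\sum_{u=1}^{n-1}L_u^2\to0\quad\text{in probability}.$$

Finally, $\mathbb P(L_0^2>x)\sim x^{-(1+b)/2}$, so
$$n\big(1-\mathbb Ee^{-\lambda L_0^2/\ell_n^2}\big)\to\Gamma\big(\tfrac{1-b}2\big)\lambda^{(1+b)/2}.$$
Hence $\ell_n^{-2}\sum_uL_u^2\to\mathcal S_b$ in law. This sum is independent of $\mathbb L_n(\varphi)$, which proves (c). ∎

#### Proof of Theorem 4.3

The numbers $\epsilon_s$ are distinct. With $b=b_q$, put
$$e_q(y,y')=\sum_{s\ge1}s^{b/q}\mathbb 1\{\chi(y,y')=\epsilon_s\},\qquad\varphi(y,y')=\operatorname{sign}(y_0)+\operatorname{sign}(y_0')+e_q(y,y').$$
The kernel $e_q$ is nonnegative and vanishes almost everywhere under the product law. By (7.8), $\mathbb P(\{0,s\}\in G)\le Cs^{-b}$, so (3.1) holds. Also $\Sigma(\varphi,\varphi)=4$.

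Fix $x\ge1$ and let $\ell=\lceil x\ell_n\rceil$. The probability that some $u\in[n/3,2n/3]$ has $L_u\ge2\ell$ tends to $1-\exp(-(2x)^{-1-b}/3)$. On this event, for large $n$, the interval $[1,n]$ contains at least $\ell^2$ edges of length greater than $\ell$. Since $2+b/q=3(1+b)/2$, we then have
$$\sqrt n\,U_n(e_q)\ge n^{-3/2}\ell^{2+b/q}\ge x^{3(1+b)/2}.$$
Thus $\liminf_n\mathbb P(\sqrt n\,U_n(e_q)\ge M)\ge c'M^{-2/3}$ for some $c'>0$ and all $M\ge1$. Since $\sqrt n\,U_n(\varphi-e_q)$ converges in law to $\mathcal N(0,4)$, the sum cannot have a limit with Gaussian tails. ∎

#### Proof of Corollary 4.4

Transport the $Y_i$, and the kernel $e$, by a Borel isomorphism onto $[0,1]$ that sends their marginal law to Lebesgue measure. The maps $T_nh=\sqrt n(U_n(h)-\iint h)$ are linear and continuous from the Banach space of continuous symmetric kernels into $L_0(\mathbb P)$.

Suppose that $(T_nh)$ is tight for every such $h$. By the Banach–Steinhaus theorem [17, Theorem 2.6], the maps $T_n$ are equicontinuous. Hence there is an $M$ with $\mathbb P(|T_nh|>M)\le1/2$ for all $n$ and all continuous symmetric $h$ with $|h|\le1$.

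For fixed $n$, let $\mu$ be the sum of Lebesgue measure on $[0,1]^2$ and the laws of $(Y_i,Y_j)$ for distinct $i,j\le n$. The kernel $e$ is a $\mu$-almost everywhere limit of such $h$. Fatou's lemma gives $\mathbb P(|T_ne|>M)\le1/2$.

However, the proof of Theorem 4.1 with $m=2$ shows that $U_n(e)/\pi_n\to2\mathcal S_b$ in law. Since $\mathcal S_b>0$ almost surely and $\sqrt n\,\pi_n\to\infty$ for $b<1/3$, this is a contradiction. ∎

## A. Proofs of lemmas

Throughout this appendix, (B.2) holds. Call $T$ an *interval functional* if each $T(I)$ is a measurable function of $(Z_i)_{i\in I}$ with $0\le T(I)\le|I|$, and if $T$ is monotone under inclusion and subadditive over adjacent intervals.

The first lemma combines the stopping argument of [14] with a covariance inequality for random vectors.

**Lemma A.1.** *Let $T_1,\dots,T_N$ be interval functionals, and put $\Pi(x)=\max_f\mathbb P(T_f([1,\ell])>x)$. For $x\ge1$ and every integer $J\ge1$,*
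$$\Pi(6x)\le\Pi(x)^2+C\ell x^{-1-a}, \tag{A.1}$$
$$\mathbb P\big(\max_fT_f([1,\ell])>6^Jx\big)\le J(2N)^{1/J}\big(\Pi(x)+C\ell x^{-1-a}\big). \tag{A.2}$$

*Proof.* Let $\Lambda(x)=\#\{f:T_f([1,\ell])>x\}$ and $w=\lceil x\rceil\le2x$. For integers $u\ge1$ with $(u+1)w<\ell$, put
$$\mathcal A_u=\{f:T_f([1,(u-1)w])\le x<T_f([1,uw])\},\qquad\mathcal B_u=\{f:T_f(((u+1)w,\ell])>x\}.$$
If $T_f([1,\ell])>6x$, subadditivity shows that $f\in\mathcal A_u\cap\mathcal B_u$ for some $u$.

Fix $\lambda>0$. Let $\mathcal A'_u=\mathcal A_u$ if $\sum_{u'\le u}|\mathcal A_{u'}|\le\lambda$, and $\mathcal A'_u=\emptyset$ otherwise. Let $\mathcal B'_u=\mathcal B_u$ if $|\mathcal B_u|\le\lambda$, and $\mathcal B'_u=\emptyset$ otherwise. Then $\sum_u|\mathcal A_u'|\le\lambda$ always. The sets $\mathcal A_u$ are disjoint, so no set is changed on the event $\{\Lambda(x)\le\lambda\}$.

The indicator vectors of $\mathcal A_u'$ and $\mathcal B_u'$ have Euclidean norm at most $\sqrt\lambda$. They depend on observations more than $w$ steps apart. By Fact B.4,
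$$\mathbb E|\mathcal A_u'\cap\mathcal B_u'|\le\Pi(x)\,\mathbb E|\mathcal A_u'|+8\lambda\alpha(w).$$
Summing over $u$ gives
$$\mathbb E\big[\Lambda(6x)\mathbb 1\{\Lambda(x)\le\lambda\}\big]\le\lambda\big(\Pi(x)+C\ell x^{-1-a}\big).$$
For a single functional and $\lambda=1$, this is (A.1).

For (A.2), put $\lambda_j=N(2N)^{-j/J}$, so that $\lambda_0=N$ and $\lambda_J=1/2$. If $\Lambda(6^Jx)\ge1$, then for some $j<J$ we have both $\Lambda(6^jx)\le\lambda_j$ and $\Lambda(6^{j+1}x)>\lambda_{j+1}$. Apply the last display and Markov's inequality to each of these $J$ events. ∎

**Lemma A.2.** *Let $\mathscr G$ be a countable class of $[0,1]$-valued functions of type $(A,v)$, where $A\ge8$ is an integer. If $Pg\le A^{-2}n^{-3}$ for all $g\in\mathscr G$, then*
$$\mathbb E\sup_g\sum_{i=1}^ng(Z_i)\le Cn^{\theta+\eta}.$$

*Proof.* **Independent blocks.** We use a large ghost sample, as in [9]. Let $\ell,M\le n$, and let $\zeta_1,\dots,\zeta_M$ be independent copies of $(Z_1,\dots,Z_\ell)$. Put $h_g(z_1,\dots,z_\ell)=\min(1,\sum_ig(z_i))$. We claim that
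$$\mathbb E\sup_g\sum_{j=1}^Mh_g(\zeta_j)\le6v+4. \tag{A.3}$$
By monotone convergence, it suffices to take the supremum over a finite subclass.

Let $R=An$ and $\lambda=\log R\ge2$, and note that $\mathbb Eh_g\le R^{-2}$. Generate the $\zeta_j$ by choosing one entry uniformly at random from each row of an $M\times R$ array of i.i.d. blocks. Let $\Phi(g)$ be the sum of $h_g$ over the chosen entries, and $\Psi(g)$ its sum over all entries.

Condition on the array. It contains $MR\ell$ points of $E$, so there is a net of at most $(AMR\ell)^v\le R^{3v}$ functions that approximates both $\Phi$ and $\Psi$ within $1$. Since $e^{\lambda h}\le1+Rh$ for $h\in[0,1]$, the conditional expectation of $e^{\lambda\Phi(g)-\Psi(g)}$ is at most one for each $g$ in the net. Hence
$$\mathbb E\sup_g(\lambda\Phi(g)-\Psi(g))\le(3v+1)\lambda+1 .$$
Let $g^*$ be the first maximizer of $\Phi$. It is independent of the unchosen entries, so $\mathbb E\Psi(g^*)\le\mathbb E\Phi(g^*)+1$. Therefore $(\lambda-1)\mathbb E\Phi(g^*)\le(3v+1)\lambda+2$, which gives (A.3).

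**Recursion on the length.** The quantity $T(I)=\sup_g\sum_{i\in I}g(Z_i)$ is an interval functional. Put $\mu(\ell)=\mathbb ET([1,\ell])+\ell^\theta$, so that $\ell\le\mu(\ell)^{1+a}$. Start from Markov's inequality and apply (A.1) repeatedly. Each application doubles the tail exponent until it reaches $1+a$. Thus
$$\mathbb P(T([1,\ell])>x)\le C(\mu(\ell)/x)^{1+a},\qquad\|T([1,\ell])\|_2\le C\mu(\ell). \tag{A.4}$$

Suppose that $2M\ell\le n$, and divide $[1,2M\ell]$ into $2M$ blocks of length $\ell$. First replace the $M$ odd blocks by independent blocks $\zeta_j$, and let $T_j$ be the value of $T$ on $\zeta_j$. With $y=M^\theta\mu(\ell)\ge1$, the sum of $g$ over these blocks is at most
$$y\sum_jh_g(\zeta_j)+\sum_jT_j\mathbb 1\{T_j>y\}.$$
By (A.3) and (A.4), the supremum of this expression over $g$ has expectation at most $Cy$.

By Fact B.6, the true odd blocks can be coupled with the $\zeta_j$ outside an event of probability at most $M\beta(\ell)$. By the Cauchy–Schwarz inequality and (A.4), this event contributes at most $CM\mu(\ell)\sqrt{M\beta(\ell)}$. The even blocks are treated in the same way. Therefore
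$$\mu(2M\ell)\le C_0\big(M^\theta+M^{3/2}\beta(\ell)^{1/2}\big)\mu(\ell),$$
with $C_0$ independent of $M$.

Choose $M$ with $M^\eta\ge2C_0$, and then $\ell_*$ with $M^3\beta(\ell_*)\le1$. For $\ell_*\le\ell\le n/(2M)$ we get $\mu(2M\ell)\le(2M)^{\theta+\eta}\mu(\ell)$. Iterate from $\mu(\ell_*)\le2\ell_*$ up to the largest length $(2M)^j\ell_*\le n$, and cover $[1,n]$ by $2M$ intervals of that length. The case $n<\ell_*$ is trivial. ∎

#### Proof of Lemma 7.1

We may assume that $I=[1,\ell]$. Consider $N$ functions with $|g|\le2$ and $\sigma(g)\le\sigma$. Apply (A.2) to the interval functionals $T_g(K)=\frac14\max_{K'\subset K}|S_{K'}(g)|$, where $K'$ ranges over subintervals. Fact B.1 gives $\Pi(x)\le C(\ell\sigma^2x^{-2}+\ell x^{-1-a})$. Integrating (A.2) over $x\ge\sigma\sqrt\ell+\ell^\theta$, we obtain
$$\mathbb E\max_g|S_I(g)|\le C_JN^{1/J}\big(\sigma\sqrt\ell+\ell^\theta\big). \tag{A.5}$$

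The subclasses of $\{|g-g'|/2:g,g'\in\mathscr G\cup\{0\}\}$ have a common type $(A',v')$, with $A'\ge8$ an integer. Put $\varepsilon_j=2^{-j}\delta$, and let $j_*\ge0$ be the first index with $\varepsilon_{j_*}\le A'^{-2}n^{-3}$. For $g\in\mathscr G$, set $g_0=0$. For $1\le j\le j_*$, let $g_j$ approximate $g$ in a minimal $\varepsilon_j$-net for $L_2(P_B)$.

There are at most $(A/\varepsilon_j)^{2v}$ differences $g_j-g_{j-1}$, each of norm at most $3\varepsilon_j$. Choose $J$ with $2v/J\le\min(\kappa/2,\eta/3)$. By (7.1) and (A.5),
$$\mathbb E\sup_g|S_I(g_{j_*})|\le C\sum_{j=1}^{j_*}\varepsilon_j^{-2v/J}\big(\sqrt{\ell p}\,\varepsilon_j^\kappa+n^\theta\big)\le C\big(\sqrt{\ell p}\,\delta^{\kappa/2}+\tau\big).$$
Finally, $P|g-g_{j_*}|\le A'^{-2}n^{-3}$, so Lemma A.2 gives $\mathbb E\sup_g|S_I(g-g_{j_*})|\le C\tau$. ∎

## B. Auxiliary results

**Fact B.1** (Fuk–Nagaev inequality; the bounded case of [16, Theorem 6.2]). If $\alpha(s)\le cs^{-a}$ with $a>1$, $|g|\le2$ and $\varrho\ge2$, then for all $x>0$,
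$$\mathbb P\Big(\max_{j\le\ell}|S_{[1,j]}(g)|\ge x\Big)\le C(a,c,\varrho)\Big\{\Big(\frac{\ell\sigma^2(g)}{x^2}\Big)^{\varrho/2}+\ell x^{-1-a}\Big\}.$$

**Fact B.2** (Davydov; Volkonskii and Rozanov; see [6]). If $F$ and $F'$ have strong mixing coefficient $\alpha$ and $2<q\le\infty$, then $|\operatorname{Cov}(F,F')|\le8\alpha^{1-2/q}\|F\|_q\|F'\|_q$. The joint characteristic function of $M$ successive block sums, separated by at least $s$ steps, differs from the product of their characteristic functions by at most $16M\alpha(s)$.

**Fact B.3** (Ibragimov; see [6]). If $g\in L_q(P)$, $2<q\le\infty$ and $\sum_s\alpha(s)^{1-2/q}<\infty$, then $n^{-1/2}S_{[1,n]}(g)$ converges in law to a centered normal variable with variance $\sum_{s\in\mathbb Z}\operatorname{Cov}(g(Z_0),g(Z_s))$.

**Fact B.4** (see [7]). Let $\mathbf x$ and $\mathbf x'$ be finitely-valued random vectors with Euclidean norms at most $\sqrt\lambda$ and strong mixing coefficient $\alpha$. Then
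$$|\mathbb E\langle\mathbf x,\mathbf x'\rangle-\langle\mathbb E\mathbf x,\mathbb E\mathbf x'\rangle|\le8\lambda\alpha .$$
This follows from the scalar bound $|\operatorname{Cov}(F,F')|\le4\alpha\|F\|_\infty\|F'\|_\infty$ and Grothendieck's inequality, whose real constant is less than $2$.

**Fact B.5** (Kolmogorov and Rozanov; see [6]). The maximal correlation between two jointly Gaussian families equals the supremum of the correlations between their finite linear combinations.

**Fact B.6** ([10]). The joint law of $M$ successive blocks, separated by at least $s$ steps, is within total variation distance $(M-1)\beta(s)$ of the product of their laws.
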